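# The Operational Capacity of Noisy Resonator Networks: Matching Bounds via Sparse Parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resonator network recovers $k$ codewords in $\{\pm1\}^N$ from their entrywise product by searching the $M$ possible combinations in superposition. Simulations suggest that its operational capacity, the largest solvable $M$, grows like $N^2$. To our knowledge, no scaling law has been proved. We determine the capacity when the network's similarity scores carry Gaussian noise of any fixed positive relative size. For $k\ge3$ and a budget of $T\le N^{1-2/k-\gamma}$ steps, the best capacity over all update rules is $\tilde\Theta\big((NT)^{k/(k-1)}\big)$, and a sign update with a dead zone attains it. Quadratic capacity therefore costs $N^{1-2/k+o(1)}$ steps. We also prove that the original linear update converges in a constant number of steps when $M\le N^{k/(k-1)-\gamma}$. Its capacity is thus $N^{k/(k-1)+o(1)}$ for every growing subpolynomial budget. The proofs treat the $N$ coordinates as a sample from a sparse parity problem that is reused at every step.

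## 1 Introduction

Vector symbolic architectures represent a combination of $k$ attributes by the entrywise product of $k$ random codewords in $\{\pm1\}^N$. If each codeword comes from a codebook of size $d$, decoding means identifying one of $M=d^k$ combinations. The resonator network of Frady et al. (2020) does this iteratively. It keeps a superposition of codewords for each factor and refines one factor at a time using the others. It has since been used for visual scene analysis (Renner et al., 2024) and built in analog hardware (Langenegger et al., 2023).

Its performance is known mainly from experiments. Kent et al. (2020) defined the *operational capacity* as the largest $M$ that is solved accurately within a given number of iterations. They measured a capacity quadratic in $N$ and left its derivation open. They also noted that the network has no convergence guarantee. Langenegger et al. (2023) raised the measured capacity by orders of magnitude by thresholding the similarity scores and exploiting device noise. How far such modifications can go has remained unknown.

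We approach these questions through sparse parity learning. Each of the $N$ coordinates is a labeled example of a $k$-sparse parity. Kou et al. (2024) learned such parities from $\tilde O(d^{k-1})$ examples by passing the gradient through a sign function with a dead zone. The dead zone absorbs the sampling error, so the stochastic iterates equal the population iterates exactly. Their cost matches the statistical query (SQ) lower bound, which suggests the law $NdT\approx M$ for a resonator run for $T$ steps. However, a resonator reuses its examples, and its errors are not adversarial, so the SQ lower bound does not apply to it. We therefore ask:

<p align="center"><i>How large a factorization problem can a resonator network of dimension N solve in T steps?</i></p>

We answer this for networks with noisy scores, for budgets up to the order at which the capacity becomes quadratic.

### 1.1 Our Contributions

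**Theorem 1.1 (Informal).** *Fix $k\ge3$, $\gamma>0$ and a positive relative noise level.*

1. *For $T\le N^{1-2/k-\gamma}$, every update rule has capacity $O\big((NT)^{k/(k-1)}\big)$.*
2. *A dead-zone rule attains this capacity up to logarithmic factors.*
3. *The original linear rule has capacity $N^{k/(k-1)+o(1)}$ if $T\to\infty$ and $T=N^{o(1)}$.*

One step costs $O(Nd)$ arithmetic operations. The theorem says that it can examine $\tilde\Theta(Nd)$ combinations and no more. The first statement covers arbitrary activations, memory and restarts.

Our results do not decide whether the linear rule reaches quadratic capacity in the setting simulated by Kent et al., which has no noise and allows $0.001M$ iterations. They show that, with noise, no rule reaches it in fewer than $N^{1-2/k-o(1)}$ steps, and that this exponent is sharp.

**Notation.** We write $[d]=\{1,\dots,d\}$, $e_i$ for a standard basis vector, and $\odot$ for the entrywise product. The function $\mathrm{sgn}$ acts entrywise, with $\mathrm{sgn}(0)=1$. Logarithms are natural. Tildes in asymptotic notation hide logarithmic factors.

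## 2 Related Work

**Resonator networks.** Kent et al. (2020) studied the stability of the correct solution and measured convergence to it by simulation. Hersche et al. (2023) factorized sparse block codes with a threshold, drawing a new random superposition whenever no score passes it. They estimated the resulting number of iterations and compared the estimate with experiments. Our dead-zone rule is the bipolar counterpart of theirs. What we add is a convergence proof and a proof of optimality. Raviv (2024) factorizes by linear algebra over $\mathbb F_2$, which requires direct access to the codebooks and lies outside our model.

**Sparse parity.** The SQ lower bound goes back to Blum et al. (1994). Barak et al. (2022) identified the Fourier coefficients of majority as the signal available to SGD. Edelman et al. (2023) used sparse initialization to trade samples for random trials. Our use of a dead zone to equate the empirical and population trajectories comes from Kou et al. (2024).

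**Lower bounds for noisy averages.** Abbe and Sandon (2020) treat noisy population gradients, and Abbe et al. (2021) treat adversarial rounding. The closest argument to our lower bound is that of Cheu and Ullman (2021) for pan-private learning. They replace examples one at a time and use the orthogonality of parities. Their ordering of the replacements relies on a single pass over the data. We handle repeated passes by recording extra noisy copies of each answer.

| | Update rule | Budget | Capacity | Evidence |
|---|---|---|---|---|
| Kent et al. (2020) | linear, no noise | $0.001M$ | about $N^2$ | simulation |
| Ours | linear, noisy | growing, $N^{o(1)}$ | $N^{k/(k-1)+o(1)}$ | proof |
| Ours | dead zone, with or without noise | $T$ | $\tilde\Omega\big((NT)^{k/(k-1)}\big)$ | proof |
| Ours | any, noisy | $T\le N^{1-2/k-\gamma}$ | $O\big((NT)^{k/(k-1)}\big)$ | proof |

*Table 1: Scaling laws for the capacity with a fixed number $k\ge3$ of factors.*

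## 3 Problem Setup

**Definition 3.1 (Factorization).** The codebooks $X_1,\dots,X_k\in\{\pm1\}^{N\times d}$ have independent uniform entries. The target $I=(i_1,\dots,i_k)$ is uniform on $[d]^k$ and independent of them. The task is to recover $I$ from
$$\mathbf y=X_1e_{i_1}\odot\cdots\odot X_ke_{i_k}.$$

Collect the $n$-th entry of $\mathbf y$ and the $n$-th rows of the codebooks into a *row* $z_n$. For $z=(y,x_1,\dots,x_k)\in\{\pm1\}^{1+kd}$, put
$$\chi_I(z)=y\prod_{j=1}^kx_{j,i_j}.$$
Let $\mathcal D_0$ be the uniform distribution on rows. Given $I$, the $N$ rows are independent with distribution $\mathcal D_I=(1+\chi_I)\mathcal D_0$.

**Resonator networks.** Step $t$ updates the factor $j(t)\in[k]$ with $j(t)\equiv t\pmod k$. It produces weights $w^{(t)}\in\mathbb R^d$, which represent the estimate $\mathrm{sgn}(X_{j(t)}w^{(t)})$. Starting from $w^{(1-k)},\dots,w^{(0)}$, the network computes the scores
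$$a^{(t)}=X_{j(t)}^\top\Big(\mathbf y\odot\bigodot_{u=t-k+1}^{t-1}\mathrm{sgn}\big(X_{j(u)}w^{(u)}\big)\Big)+\sigma\sqrt N\,g^{(t)}.\tag{1}$$
The $g^{(t)}$ are independent standard Gaussian vectors. The score of an unrelated codeword has size $\sqrt N$, so $\sigma$ is the relative noise level.

An *update rule* chooses $w^{(t)}$ as a function of $a^{(1)},\dots,a^{(t)}$ and an independent random seed. The initial weights depend only on the seed. After $T$ steps, the output $\hat\imath_j$ is the index of the largest absolute entry of the latest weights for factor $j$.

We call $w^{(t)}$ *locked* if the absolute value of its entry $i_{j(t)}$ exceeds the sum of the absolute values of its other entries. Locked weights give the right index and represent the right codeword up to sign.

**Algorithms.** We analyze two rules.

- The *linear rule* of Frady et al. (2020) starts from all-ones weights and sets $w^{(t)}=a^{(t)}$.
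- The *dead-zone rule* has an odd parameter $s\le d$ and a threshold $\rho>0$. A *probe* is a uniformly random vector in $\{-1,0,1\}^d$ with exactly $s$ nonzero entries. The rule draws independent probes $p^{(t)}$ for $t\ge1-k$ and sets $w^{(t)}=p^{(t)}$ for $t\le0$. With $\widetilde{\mathrm{sgn}}(a)=\mathrm{sgn}(a)\mathbf 1\{|a|\ge\rho\}$ applied entrywise, it then sets
$$w^{(t)}=\begin{cases}\widetilde{\mathrm{sgn}}(a^{(t)})&\text{if this vector is nonzero},\\ p^{(t)}&\text{otherwise.}\end{cases}$$

**Definition 3.2 (Operational capacity).** The accuracy of a rule is $\frac1k\sum_j\mathbb P(\hat\imath_j=i_j)$. Its capacity at $(N,T)$ is the largest $d^k$ such that the accuracy is at least $0.99$ for all codebook sizes up to $d$. The rule may depend on $N$, $T$ and the codebook size.

**Remark 3.3.** Equation (1) has the form
$$a^{(t)}=\sum_{n=1}^N\Phi_t(z_n)+\sigma\sqrt N\,g^{(t)},\tag{2}$$
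where
$$\Phi_t(z)=v_t(z)\,x_{j(t)},\qquad v_t(z)=y\prod_{u=t-k+1}^{t-1}\mathrm{sgn}\langle w^{(u)},x_{j(u)}\rangle .$$
Our lower bound covers every *factorizer*. By this we mean an algorithm that adaptively chooses arbitrary maps $\Phi_t$ from rows to $[-1,1]^d$, observes (2), and outputs any function of its observations and seed.

## 4 Main Results

We first compute the scores at the population level. For $x$ uniform on $\{\pm1\}^d$, define
$$\mu(w,i)=\mathbb E\big[x_i\,\mathrm{sgn}\langle w,x\rangle\big].$$
The function $\mathrm{sgn}\langle w,x\rangle$ is monotone in each coordinate. Hence $|\mu(w,i)|$ is the probability that flipping $x_i$ changes its value.

**Proposition 4.1.** *For fixed weights,*
$$\bar a^{(t)}:=N\,\mathbb E_{z\sim\mathcal D_I}\Phi_t(z)=N\Big(\prod_{u=t-k+1}^{t-1}\mu\big(w^{(u)},i_{j(u)}\big)\Big)e_{i_{j(t)}}.$$

*Proof.* Put $j=j(t)$. Substituting $y=\prod_lx_{l,i_l}$ gives
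$$\Phi_{t,i}(z)=x_{j,i}\,x_{j,i_j}\prod_{u=t-k+1}^{t-1}x_{j(u),i_{j(u)}}\,\mathrm{sgn}\langle w^{(u)},x_{j(u)}\rangle .$$
The blocks $x_1,\dots,x_k$ are independent and uniform, so the expectation factors. ∎

Wrong codewords thus have population score exactly zero. The next condition places the threshold between the sampling error and the smallest nonzero population score.

**Condition 4.2.** Let $\delta\in(0,1)$ and $\mu_s=2^{1-s}\binom{s-1}{(s-1)/2}$.

- The dimension satisfies $N\ge8(1+\sigma^2)(2s)^{k-1}\log(4dT/\delta)$.
- The budget satisfies $T\ge k\lceil(d/s)^{k-1}\log(2/\delta)\rceil+k$.
- The threshold is $\rho=N\mu_s^{k-1}/2$.

Larger probes are more likely to contain the target, but they give a weaker signal. For fixed $k$ and $\sigma$, the product of the required $N$ and $T$ is $\tilde O(d^{k-1})$ for every $s$.

**Theorem 4.3.** *Let $k\ge2$ and $\sigma\ge0$. Under Condition 4.2, the last $k$ weight vectors of the dead-zone rule are locked with probability at least $1-\delta$.*

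With noise, this trade-off cannot be improved by more than logarithmic factors in the following range.

**Theorem 4.4.** *Let $\gamma\in(0,1)$, $\sigma>0$ and $dT\le\sigma^2N^{1-\gamma}$. Every factorizer with $T$ steps has accuracy at most*
$$\frac1d+C_\gamma\Big(\frac{NdT}{\sigma^2M}\Big)^{1/3}+\frac{C_\gamma}N,$$
*where $C_\gamma$ depends only on $\gamma$.*

For short budgets, the original rule already attains the optimal exponent.

**Theorem 4.5.** *Fix $k\ge3$, $\sigma>0$ and $\gamma\in(0,1)$, and let $T_0=\lceil5/\gamma\rceil+2k$. Suppose that $d\ge2$, $d^{k-1}\le N^{1-\gamma}$ and $T_0\le T\le N^k$. Then the last $k$ weight vectors of the linear rule are locked with probability $1-o(1)$ as $N\to\infty$, uniformly in $d$ and $T$.*

**Corollary 4.6.** *Fix $k\ge3$, $\sigma>0$ and $\gamma\in(0,1-2/k)$, and let $N\to\infty$.*

1. *There are constants $c,C>0$ such that, for $C\le T\le N^{1-2/k-\gamma}$, the best capacity $M^*$ over all update rules satisfies*
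$$c\,(NT/\log N)^{k/(k-1)}\le M^*\le C\,(NT)^{k/(k-1)}.$$
2. *For $M=\Theta(N^2)$, the smallest budget at which some rule has accuracy $0.99$ is $N^{1-2/k+o(1)}$.*
3. *If $T\to\infty$ and $T=N^{o(1)}$, the linear rule has capacity $N^{k/(k-1)+o(1)}$.*

**Remark 4.7.** A comparison between update rules has to treat the budget as a parameter. For $T=\lfloor0.001M\rfloor$, Condition 4.2 holds with $s=1$ and $\delta=0.01$ for all $d$ between a constant and $e^{cN}$. At that budget, random enumeration already solves exponentially large instances.

## 5 Overview of Proof Technique

The difficulty in all three theorems is that the weights depend on the codebooks to which they are applied. We start with dynamics in which this dependence is absent. Full proofs are in the appendix.

### 5.1 Warmup: Population Dynamics

The *population trajectory* is the dead-zone rule run with $\bar a^{(t)}$ in place of $a^{(t)}$. It depends only on $I$ and the probes.

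**Lemma 5.1.** *Under Condition 4.2, every score along the population trajectory is either zero or at least $2\rho$ in absolute value. With probability at least $1-\delta/2$, its last $k$ weight vectors are locked.*

### 5.2 Dynamics on Fixed Codebooks

The gap in Lemma 5.1 means that errors smaller than $\rho$ have no effect. It is enough to control the errors along the population trajectory, which is independent of the codebooks. The coupling of Kou et al. (2024) therefore needs no fresh examples.

**Lemma 5.2.** *Under Condition 4.2, with probability at least $1-\delta/2$, the dead-zone rule and the population trajectory with the same probes agree for all $t\le T$.*

The linear rule has no such gap. For it, we use the score noise to write the effect of one row as a likelihood ratio. Flipping one entry of that row rarely changes any sign in (1), and this makes the bias caused by reuse small. The weight on the target then grows by a power of $N$ at each step.

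### 5.3 The Lower Bound

We change the rows from $\mathcal D_0$ to $\mathcal D_I$ one at a time. The effect of one change is a Fourier coefficient, at $\chi_I$, of the same likelihood ratio. When all other rows are uniform, Bessel's inequality shows that this coefficient is small for most $I$. Once some rows depend on $I$, that argument fails. Nor can we simply restrict to runs in which the coefficient is small, because it depends on noise that is not observed.

We therefore record a constant number of extra noisy copies of every score. From these copies we form observable quantities that have the same conditional distribution as the coefficient. The coefficient is close to a low-degree polynomial in Gaussian variables. By anti-concentration, it is small on average over the runs in which all its observable versions are small.

## 6 Conclusion and Future Work

For noisy resonator networks, the optimal relation between dimension, time and problem size is $NdT\approx M$ up to the quadratic scale. A dead zone attains this relation, and the original rule attains its exponent for short budgets. The main remaining question is the behavior of the linear rule over much longer runs. It would also be useful to extend the analysis to complex codewords and to sums of several products.

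## Limitations

- Theorems 4.4 and 4.5 need positive score noise. Only Theorem 4.3 covers $\sigma=0$.
- The lower bound needs $dT\le\sigma^2N^{1-\gamma}$, so it does not reach the budget $0.001M$.
- Update rules may see the codebooks only through the scores. This excludes pseudoinverse weights.

## A Preliminary Lemmas

Fix a factorizer and $\sigma>0$. Define
$$\phi(z)=\frac{(\Phi_1(z),\dots,\Phi_T(z))}{\sigma\sqrt N}\in\mathbb R^{dT},\qquad\text{so that}\qquad\|\phi(z)\|_2^2\le\varepsilon^2:=\frac{dT}{\sigma^2N}.$$

Let $m\ge0$ be an integer. At each step we generate $m$ extra copies of (2) with independent noise and hide them from the factorizer. For $u=0,\dots,m$, let $a_u,g_u\in\mathbb R^{dT}$ be the scores and noise of copy $u$, stacked over time. Copy $0$ is the one that the factorizer sees.

The *record* $\tau$ consists of the seed and $a_0,\dots,a_m$. It determines the function $\phi$. Put
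$$G=\sum_{u=0}^mg_u,\qquad L_h(z)=\exp\Big(\langle h,\phi(z)\rangle-\frac{m+1}2\|\phi(z)\|_2^2\Big).$$
We also run the factorizer on $N-1$ rows, keeping the noise scale $\sigma\sqrt N$.

**Lemma A.1.** *Let $\mathbb E^-$ refer to a run on $N-1$ random rows, and $\mathbb E^{+z}$ to a run on these rows together with a fixed row $z$. For bounded $\psi$,*
$$\mathbb E^{+z}\psi(\tau)=\mathbb E^-[\psi(\tau)L_G(z)].$$

*Proof.* Condition on the rows and the seed. The joint density of the scores is a product of Gaussian densities, one for each step and copy. At a given record, the maps $\Phi_t$ are the same in the two runs. Adding $z$ shifts the center of each factor at step $t$ by $\Phi_t(z)$. The ratio of the joint densities is therefore
$$\prod_{u=0}^m\exp\big(\langle g_u,\phi(z)\rangle-\tfrac12\|\phi(z)\|_2^2\big)=L_G(z),$$
where $g_u$ is the noise in the run without $z$. ∎

**Lemma A.2.** *In any run, let $h=g_0+\sqrt m\,\zeta$, where $\zeta$ is a standard Gaussian vector independent of the rows, the seed and $g_0$. For every fixed $z$,*
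$$\mathbb EL_h(z)=1,\qquad\mathbb EL_h(z)^2\le e^{(m+1)\varepsilon^2}.$$

*Proof.* Condition on the rows, the seed and the first $t-1$ blocks of $g_0$ and $\zeta$. Block $t$ of $\phi(z)$ is then fixed, and block $t$ of $h$ is centered Gaussian with covariance $(m+1)\mathrm{Id}$. Integrating out the blocks from last to first gives, for every real $b$,
$$\mathbb E\exp\Big(b\langle h,\phi(z)\rangle-\frac{(m+1)b^2}2\|\phi(z)\|_2^2\Big)=1.$$
The case $b=1$ is the first claim. The case $b=2$ and the bound $\|\phi(z)\|_2\le\varepsilon$ give the second. ∎

## B The Dead-Zone Rule

*Proof of Lemma 5.1.* By Proposition 4.1, each weight vector of the population trajectory is either a probe or $\pm e_{i_{j(t)}}$. Hence $|\mu(w^{(t)},i_{j(t)})|\in\{0,\mu_s,1\}$. The value is zero only for a probe whose support misses $i_{j(t)}$. Every nonzero score therefore has absolute value at least $N\mu_s^{k-1}=2\rho$.

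Suppose that each of the probes $p^{(t-k+1)},\dots,p^{(t-1)}$ contains the target index of its factor. Then $\bar a^{(t)}\neq0$, whether or not these probes were used, so $w^{(t)}=\pm e_{i_{j(t)}}$. By induction, all later weights are locked too.

A block of $k-1$ consecutive probes has this property with probability $(s/d)^{k-1}$. The first $T-k$ steps contain at least $(d/s)^{k-1}\log(2/\delta)$ disjoint blocks, and these are independent. They all fail with probability at most $\delta/2$. ∎

*Proof of Lemma 5.2.* Condition on $I$ and the probes, which fixes the population trajectory. Let $\tilde a^{(t)}$ be the right side of (1) evaluated at its weights. Each coordinate of $\tilde a^{(t)}-\bar a^{(t)}$ is a centered sum of $N$ independent $\pm1$ variables plus independent Gaussian noise. It is sub-Gaussian with variance proxy $N(1+\sigma^2)$.

Lemma F.2(c) gives $\mu_s^2\ge1/(2s)$. A union bound then yields
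$$\mathbb P\Big(\max_{t\le T}\|\tilde a^{(t)}-\bar a^{(t)}\|_\infty\ge\rho\Big)\le2dT\exp\Big(-\frac{N}{8(1+\sigma^2)(2s)^{k-1}}\Big)\le\frac\delta2 .$$
Outside this event, Lemma 5.1 gives $\widetilde{\mathrm{sgn}}(\tilde a^{(t)})=\widetilde{\mathrm{sgn}}(\bar a^{(t)})$ for all $t$. If the two trajectories agree before step $t$, then $a^{(t)}=\tilde a^{(t)}$, so they also agree at step $t$. ∎

Theorem 4.3 follows from these two lemmas by a union bound.

## C The Lower Bound

Set $r=\lceil4/\gamma\rceil$ and $m=4r$. The hypothesis of Theorem 4.4 says that $\varepsilon^2\le N^{-\gamma}$. We may assume $(m+1)\varepsilon^2\le1$. Otherwise $N$ is bounded in terms of $\gamma$, and the theorem holds with a large $C_\gamma$.

Append independent standard Gaussian vectors $\xi_1,\dots,\xi_m\in\mathbb R^{dT}$ to the record. This does not affect Lemma A.1. Define
$$F_I(h)=\mathbb E_{z\sim\mathcal D_0}[\chi_I(z)L_h(z)],$$
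and, for $u\in[m]$,
$$h_u=\frac{a_0-a_u}{\sigma\sqrt N}+\sqrt{m-1}\,\xi_u=g_0-g_u+\sqrt{m-1}\,\xi_u.$$
For $q>0$, the event
$$B_I=\{|F_I(h_u)|\le q\text{ for all }u\in[m]\}$$
is determined by the record.

Let $\mathcal H$ be the $\sigma$-field generated by the rows, the seed and $g_0$. Given $\mathcal H$, the function $F_I$ is fixed, and $h_1,\dots,h_m$ are independent with law $\mathcal N(g_0,m\,\mathrm{Id})$. The vector $G$ has this same conditional law, although it is not independent of the $h_u$.

**Lemma C.1.** *In any run,*
$$\mathbb E\big[|F_I(G)|\,\mathbf 1_{B_I}\big]\le C_r\big(q+(m\varepsilon^2)^{(r+1)/2}\big).$$

*Proof.* Condition on $\mathcal H$. Put $K(z)=\exp(\langle g_0,\phi(z)\rangle-\frac12\|\phi(z)\|_2^2)$ and $\Lambda=\mathbb E_{z\sim\mathcal D_0}K(z)$. For a standard Gaussian vector $\zeta$,
$$F_I(g_0+\sqrt m\,\zeta)=\mathbb E_{z\sim\mathcal D_0}\Big[\chi_I(z)K(z)\exp\Big(\langle\zeta,\sqrt m\,\phi(z)\rangle-\frac m2\|\phi(z)\|_2^2\Big)\Big].$$

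The Hermite expansion of $\exp(\langle\zeta,b\rangle-\|b\|_2^2/2)$ has orthogonal terms, and its term of degree $l$ has squared $L^2$ norm $\|b\|_2^{2l}/l!$. If $\|b\|_2\le1$, the terms of degree above $r$ have total norm at most $\|b\|_2^{r+1}$. By the triangle inequality, $F_I(g_0+\sqrt m\,\zeta)$ is within $L^2$ distance $\Lambda(m\varepsilon^2)^{(r+1)/2}$ of a polynomial in $\zeta$ of degree at most $r$.

Let $V^2=\mathbb E[F_I(G)^2\mid\mathcal H]$ and $p=\mathbb P(|F_I(h_1)|\le q\mid\mathcal H)$. The Cauchy–Schwarz inequality and Lemma F.1 give
$$\mathbb E\big[|F_I(G)|\mathbf 1_{B_I}\mid\mathcal H\big]\le Vp^{m/2}=Vp^{2r}\le C_r\big(q+\Lambda(m\varepsilon^2)^{(r+1)/2}\big).$$
Finally, $\mathbb E\Lambda=1$ by Lemma A.2 applied with no extra copies. ∎

Let $\mathbb P_0$ and $\mathbb P_I$ describe runs on $N$ independent rows from $\mathcal D_0$ and $\mathcal D_I$, respectively.

**Lemma C.2.** *We have*
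$$\frac1M\sum_I\mathbb P_0(B_I^c)\le\frac{2m(m+1)\varepsilon^2}{Mq^2}.$$

*Proof.* Under $\mathcal D_0$, the functions $\chi_I$ are orthonormal and have mean zero. Bessel's inequality gives
$$\sum_IF_I(h)^2\le\mathbb E_{z\sim\mathcal D_0}(L_h(z)-1)^2.$$
By Lemma A.2, for each $u\in[m]$,
$$\sum_I\mathbb E_0F_I(h_u)^2\le e^{(m+1)\varepsilon^2}-1\le2(m+1)\varepsilon^2.$$
Apply Markov's inequality and sum over $u$. ∎

*Proof of Theorem 4.4.* Fix $j$, and let $A_I=\{\hat\imath_j\ne i_j\}\cap B_I$. This event is determined by the record. Let $\mathbb P_{I,n}$ describe a run on $n$ rows from $\mathcal D_I$ and $N-n$ rows from $\mathcal D_0$.

Apply Lemma A.1 to the row on which $\mathbb P_{I,n}$ and $\mathbb P_{I,n-1}$ differ. Since $\mathcal D_I-\mathcal D_0=\chi_I\mathcal D_0$,
$$\mathbb P_{I,n}(A_I)-\mathbb P_{I,n-1}(A_I)=\mathbb E^-[\mathbf 1_{A_I}F_I(G)].$$
Lemma C.1 bounds the absolute value of the right side. Summing over $n$ gives
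$$\mathbb P_I(\hat\imath_j\ne i_j)\ge\mathbb P_0(\hat\imath_j\ne i_j)-\mathbb P_0(B_I^c)-C_rN\big(q+(m\varepsilon^2)^{(r+1)/2}\big).$$

Now average over $I$. The law $\mathbb P_0$ does not depend on $I$, so the first term on the right averages to $1-1/d$. By Lemma C.2,
$$\mathbb P(\hat\imath_j=i_j)\le\frac1d+\frac{2m(m+1)\varepsilon^2}{Mq^2}+C_rNq+C_rN(m\varepsilon^2)^{(r+1)/2}.$$
The last term is $O_\gamma(1/N)$, because $\varepsilon^2\le N^{-\gamma}$ and $\gamma r\ge4$. Take $q=(\varepsilon^2/(MN))^{1/3}$. The two middle terms are then $O_\gamma\big((N^2\varepsilon^2/M)^{1/3}\big)$. Since $N^2\varepsilon^2=NdT/\sigma^2$, the theorem follows. ∎

## D The Linear Rule

Assume the hypotheses of Theorem 4.5. In particular, $d^2\le N^{1-\gamma}$. Constants in this section depend only on $k$, $\sigma$ and $\gamma$. We take $N$ large and write $\ell=\log N$.

By symmetry, let $I=(1,\dots,1)$. Positive rescaling does not affect the dynamics, so we use $w^{(t)}=a^{(t)}/\sqrt N$ for $t\ge1$. Let $w_{-1}$ denote $w$ without its first entry. Define
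$$\theta_t=\sqrt d\,|\mu(w^{(t)},1)|,\qquad f_t=\sqrt d\,\max_{i\ge2}|\mu(w^{(t)},i)|,\qquad\beta_t=\|w^{(t)}_{-1}\|_\infty .$$
Let $\bar w_t=\bar a^{(t)}_1/\sqrt N$, evaluated at the actual weights. Proposition 4.1 gives
$$|\bar w_t|=\sqrt{N/d^{k-1}}\prod_{u=t-k+1}^{t-1}\theta_u.\tag{3}$$

The next lemma bounds the effect of reusing the rows. Its proof selects the worst coordinate from the record, as in the monitor argument of Bassily et al. (2016). Sums over $u<t$ include the initial weights.

**Lemma D.1.** *For $1\le t\le T_0$,*
$$\mathbb E\,\frac{\beta_t}{1+\sum_{u<t}f_u}=O(\ell),\qquad\mathbb E\,\frac{|w^{(t)}_1-\bar w_t|}{1+\sum_{u<t}\theta_u}=O(\ell).$$

*Proof.* Stop the run at step $t$ and take $m=0$. For the first claim, let $i\ge2$ attain $\beta_t$ and put $S=\sum_{u<t}f_u$. For the second, let $i=1$ and $S=\sum_{u<t}\theta_u$. In both cases set
$$\psi=\frac{\mathrm{sgn}(a^{(t)}_i-\bar a^{(t)}_i)}{1+S},\qquad\bar\Phi=\frac{\bar a^{(t)}_i}N.$$
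All of these are functions of the record. We must show that $\mathbb E[\psi(a^{(t)}_i-\bar a^{(t)}_i)]=O(\ell\sqrt N)$.

The noise contributes at most $\sigma\sqrt N\,\mathbb E\|g^{(t)}\|_\infty=O(\ell\sqrt N)$. By Lemma A.1, each of the $N$ rows contributes
$$e^{-\varepsilon^2/2}\,\mathbb E^-\Big[\psi\;\mathbb E_{z\sim\mathcal D_I}\big[(\Phi_{t,i}(z)-\bar\Phi)(e^{H(z)}-1)\big]\Big],\tag{4}$$
where
$$H(z)=\frac1{\sigma\sqrt N}\sum_{u=1}^tv_u(z)\,\langle g^{(u)},x_{j(u)}\rangle .$$
Here we used that $\|\phi(z)\|_2^2=\varepsilon^2=dt/(\sigma^2N)$ for every $z$, and that $\Phi_{t,i}-\bar\Phi$ has mean zero. It remains to show that (4) is $O(\ell/\sqrt N)$.

*Pairing the rows.* If $i\ge2$, obtain $z'$ from $z$ by flipping $x_{j(t),i}$. If $i=1$, flip both $x_{j(t),1}$ and $x_{j(t-1),1}$. In either case $y$ is unchanged, and the map $z\mapsto z'$ preserves $\mathcal D_I$.

Call $z$ *stable* if this map changes none of the signs $\mathrm{sgn}\langle w^{(u)},x_{j(u)}\rangle$ with $u<t$. In (4), the row $z$ is independent of the run. Given the run, it is therefore unstable with probability at most $S/\sqrt d$. For stable $z$, we have $v_u(z')=v_u(z)$ for all $u\le t$, and $\Phi_{t,i}(z')=-\Phi_{t,i}(z)$. In particular, $|\bar\Phi|\le S/\sqrt d$.

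*Discarding large noise.* Let $\mathcal G$ be the event that
$$\|g^{(u)}\|_\infty\le\ell\quad\text{and}\quad|\langle g^{(u)},x_{j(u)}\rangle|\le\ell\sqrt d\qquad\text{for all }1\le u\le t.$$
The noise is independent of $z$, so Gaussian tail bounds give $\mathbb P(\mathcal G^c)=N^{-\omega(1)}$. By Lemma A.2, $e^{H(z)}$ and $e^{H(z')}$ have bounded second moments. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes only $N^{-\omega(1)}$ to the expectations below.

*Estimating the pairs.* On $\mathcal G$, both $H(z)$ and $H(z')$ are $O(\ell\sqrt{d/N})=o(1)$. If $z$ is also stable, then $|H(z)-H(z')|\le2t\ell/(\sigma\sqrt N)$. Consider
$$\tfrac12\Big(\Phi_{t,i}(z)\big(e^{H(z)}-1\big)+\Phi_{t,i}(z')\big(e^{H(z')}-1\big)\Big)-\bar\Phi\,\big(e^{H(z)}-1\big).$$
Its mean over $z$ is the inner expectation in (4).

On $\mathcal G$, the first term is $O(\ell/\sqrt N)$ for stable $z$ and $O(\ell\sqrt{d/N})$ for unstable $z$. The second term is $O(S\ell/\sqrt N)$. The mean over $z$, restricted to $\mathcal G$, is therefore $O((1+S)\ell/\sqrt N)$. Multiplying by $|\psi|=1/(1+S)$ completes the proof. ∎

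*Proof of Theorem 4.5.* With probability $1-O(1/\ell)$, the following hold for all $1\le t\le T_0$:
$$\beta_t\le\ell^2\Big(1+\sum_{u<t}f_u\Big),\qquad|w^{(t)}_1-\bar w_t|\le\ell^2\Big(1+\sum_{u<t}\theta_u\Big),\qquad\|w^{(t)}_{-1}\|_2\ge\frac{\sqrt d}\ell.\tag{5}$$
The first two follow from Lemma D.1 and Markov's inequality. If the third fails, at least half of the entries of $w^{(t)}_{-1}$ lie in $[-2/\ell,2/\ell]$. Each entry contains fresh $\mathcal N(0,\sigma^2)$ noise, so it lies there with probability $O(1/\ell)$. Markov's inequality applies again. From now on, assume (5).

*Wrong codewords keep small weights.* Lemma F.2(a) gives $f_u\le6$ for $u\le0$ and $f_t\le4\ell\beta_t$ for $1\le t\le T_0$. Since $T_0$ is constant, induction with (5) shows that $\beta_t\le\ell^{O(1)}$ for $t\le T_0$.

*The target weight grows.* Put $c_0=1/20$ and $\theta^*_t=\max_{u\le t}\theta_u$, and note that $\theta_t^*\le\sqrt d$. We claim that
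$$\theta_t\ge c_0\min\big\{\sqrt d,\;N^{\gamma/4}\theta^*_{t-1}\big\}\qquad\text{for }1\le t\le T_0.\tag{6}$$
By Lemma F.2(c), the initial values $\theta_u$ are all equal and at least $1/\sqrt2$. Suppose that (6) holds before step $t$. Then $\theta_u\ge c_0$ for all $u<t$, and $\theta_{t-1}\ge c_0\theta^*_{t-1}$. By (3),
$$|\bar w_t|\ge c_0^{k-1}N^{\gamma/2}\theta^*_{t-1}.$$
The error in (5) is $O(\ell^2\theta^*_{t-1})$, so
$$|w^{(t)}_1|\ge N^{\gamma/3}\theta^*_{t-1}\ge40\beta_t.$$
Since $\|w^{(t)}_{-1}\|_2\le\sqrt d\,\beta_t$, Lemma F.2(b) gives $\theta_t\ge c_0\min\{\sqrt d,\,|w_1^{(t)}|/\beta_t\}$. This proves (6).

*The weights lock.* Let $t_1=\lceil5/\gamma\rceil$. Since $c_0N^{\gamma/4}\ge N^{\gamma/5}$, iterating (6) gives $\theta_t\ge c_0\sqrt d$ for $t_1\le t\le T_0$. For $t_1+k-1\le t\le T_0$, equations (3) and (5) now give
$$|w^{(t)}_1|\ge c_0^{k-1}\sqrt N-O(\ell^2\sqrt d)>d\beta_t,$$
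because $d\le N^{(1-\gamma)/2}$. These weight vectors are therefore locked.

*The weights stay locked.* With probability $1-o(1)$, all noise entries up to step $N^k$ are at most $\ell$ in absolute value, and $|\langle X_je_i,X_je_1\rangle|\le\ell\sqrt N$ for all $j$ and all $i\ge2$. If the preceding $k-1$ weight vectors are locked, then
$$a^{(t)}=\pm X_{j(t)}^\top X_{j(t)}e_1+\sigma\sqrt N\,g^{(t)}.$$
The first entry has absolute value at least $N/2$. The absolute values of the other entries sum to at most $d(1+\sigma)\ell\sqrt N=o(N)$. Hence $w^{(t)}$ is locked, and induction finishes the proof. ∎

## E Operational Capacity

*Proof of Corollary 4.6.* Let $d,T\le N^2$ and $\delta=0.01$. The dimension requirement in Condition 4.2 holds for all $s\le s_0$, where $s_0=\Theta\big((N/\log N)^{1/(k-1)}\big)$. Choose the largest odd $s\le\min\{d,s_0\}$. The budget requirement then holds as soon as
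$$T\ge C\max\{1,\;d^{k-1}(\log N)/N\}.$$
By Theorem 4.3, this proves the lower bound in part 1. It also shows that $O(N^{1-2/k}\log N)$ steps suffice in part 2.

For the upper bound in part 1, take $d=\lceil C'(NT)^{1/(k-1)}\rceil$ with a large constant $C'$. If $T\le N^{1-2/k-\gamma}$, then
$$dT=O\big(N^{1-k\gamma/(k-1)}\big)\le\sigma^2N^{1-\gamma}$$
for large $N$. Theorem 4.4 then bounds the accuracy of every rule by $1/2$.

For the lower bound in part 2, we have $d=\Theta(N^{2/k})$. Fix any $\eta\in(0,1-2/k)$ and suppose that $T\le N^{1-2/k-\eta}$. Then $dT=O(N^{1-\eta})$ and $NdT/M=O(N^{-\eta})$. Theorem 4.4, applied with exponent $\eta/2$, gives accuracy $o(1)$.

In part 3, the upper bound follows from part 1. The lower bound follows from Theorem 4.5 with an arbitrarily small fixed exponent. ∎

## F Auxiliary Lemmas

We use the following inequality of Carbery and Wright (2001, Theorem 8). There is an absolute constant $C$ such that every nonzero polynomial $P$ of degree at most $r\ge1$ in standard Gaussian variables satisfies
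$$\mathbb P(|P|\le\eta\|P\|_2)\le Cr\,\eta^{1/r}\qquad\text{for all }\eta>0.$$

**Lemma F.1.** *Let $F=P+R$ be a function of standard Gaussian variables, where $P$ is a polynomial of degree at most $r$ and $\|R\|_2\le\Delta$. For every $q>0$,*
$$\|F\|_2\;\mathbb P(|F|\le q)^{2r}\le C_r(q+\Delta).$$

*Proof.* Put $V=\|F\|_2$ and $\kappa=q+\Delta$. The claim is immediate if $V\le2\kappa$. Otherwise $\|P\|_2\ge V/2$.

Let $b=\sqrt{\kappa V}$, so that $b\ge q$. If $|F|\le q$, then $|R|>b$ or $|P|\le2b$. By Markov's inequality, the first event has probability at most $\kappa/V$. By the Carbery–Wright inequality, the second has probability at most $Cr(4\sqrt{\kappa/V})^{1/r}$. Therefore
$$\mathbb P(|F|\le q)\le(4Cr+1)(\kappa/V)^{1/(2r)}.$$
Raise both sides to the power $2r$. ∎

**Lemma F.2.** *In parts (a) and (b), let $w\in\mathbb R^d$ have $w_{-1}\ne0$, and put $\beta=\|w_{-1}\|_\infty$.*

*(a) For $i\ge2$, we have $|\mu(w,i)|\le4\beta/\|w_{-1}\|_2$.*

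*(b) If $|w_1|\ge40\beta$, then $|\mu(w,1)|\ge\frac1{20}\min\{1,\,|w_1|/\|w_{-1}\|_2\}$.*

*(c) Let $w\in\{-1,0,1\}^d$ have $s$ nonzero entries, let $w_i\ne0$, and put $n=\lfloor s/2\rfloor$. Then $|\mu(w,i)|=4^{-n}\binom{2n}n\ge1/\sqrt{2s}$.*

*Proof.* Let $U=\sum_{i\ge2}w_ix_i$ and $\nu=\|w_{-1}\|_2$. By the Berry–Esseen theorem, the probability that $U$ lies in a given interval differs from the corresponding $\mathcal N(0,\nu^2)$ probability by at most $2\beta/\nu$.

(a) Flipping $x_i$ can change the sign only if $|\langle w,x\rangle|\le2\beta$. Given $x_1$, this places $U$ in an interval of length $4\beta$. That event has probability at most $(4/\sqrt{2\pi}+2)\beta/\nu\le4\beta/\nu$.

(b) We have $|\mu(w,1)|\ge\mathbb P(|U|<|w_1|)$. Put $b=|w_1|/\nu$. If $b\ge2$, Chebyshev's inequality makes this probability at least $3/4$. If $b<2$, the Gaussian probability is at least $b/10$, and the approximation error is at most $b/20$.

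(c) The sign changes exactly when the sum of the other $s-1$ terms lies in $\{-1,0\}$. This has probability $4^{-n}\binom{2n}n$, which equals $1$ for $n=0$ and is at least $1/(2\sqrt n)$ for $n\ge1$. ∎
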